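# Exact power loss of tests based on the extreme eigenvalues and trace of a large sample covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far Johnson–Graybill-type tests for the strength of a spike can be improved. The data are Gaussian, and the dimension is proportional to the sample size $n$. There is a fixed, known number of simple spikes above the phase transition, and we compare invariant tests at local alternatives. For white noise of unknown level, a suitably calibrated ratio test is within $O(n^{-3})$ of the most powerful test. Among nearly similar tests, we find the exact constant in this loss and show that no test based on the extreme eigenvalues and trace has a smaller one. In the same class, an explicit correction lowers the loss to order $n^{-4}$, and no test loses $o(n^{-4})$ at two alternatives. The bound $O(n^{-3})$ persists for a general known bulk spectrum if the noise level is known. With one spike, an unknown level and a nondegenerate bulk, dividing by the trace costs exactly order $n^{-1}$.

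## 1 Introduction

Let $\boldsymbol X_1,\dots,\boldsymbol X_n$ be independent $\mathcal N(0,\Sigma_p)$ vectors, and let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of
$$S_n=\frac1n\sum_{i=1}^n\boldsymbol X_i\boldsymbol X_i^{\mathsf T}.$$
When $\Sigma_p$ has $m$ strong spikes, inference about them usually keeps $\lambda_1,\dots,\lambda_m$ and $\operatorname{Tr}S_n$ and discards the rest of the spectrum. We ask what this reduction costs.

The distribution of the retained statistics is well understood. In the model of Johnstone (2001), spikes above a critical value produce outlying sample eigenvalues with Gaussian fluctuations (Baik et al., 2005; Paul, 2007). Bai and Yao (2012) treated a general bulk, and Yang and Johnstone (2018) gave an Edgeworth correction. Li, Han and Yao (2020) proved that the outliers and the trace are asymptotically independent, which Zhang et al. (2022) extended to other linear spectral statistics. Li, Han and Yao also used a ratio in the style of Johnson and Graybill (1972) to test whether a signal-to-noise ratio is at least $c$, and refined the test by higher order corrections. Sakuma and Valeau (2026) consider a related threshold test.

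Much less is known about optimality. The results of Bianchi et al. (2011), Onatski et al. (2013) and Dobriban (2017) concern the presence of a spike. For its strength, the closest work is Dharmawansa, Johnstone and Onatski (2014). They prove local asymptotic normality for an $F$-matrix with one supercritical spike, so that the largest eigenvalue loses $o(1)$ in power. They leave several spikes open. For fixed $p$, the idea that the remaining roots are almost uninformative about the spikes goes back to James (1969).

We find the exact order of the loss, with any fixed number of spikes. In a regular curved model, an efficient test typically loses power of order $n^{-1}$ (Efron, 1975; Bickel et al., 1981). In the factor model of Li, Han and Yao, the ratio test loses only order $n^{-3}$. This can be improved to $n^{-4}$, and among nearly similar tests no further. Both orders come with sharp constants. These statements concern the ratio statistic with an accurately calibrated critical value, which we construct. They do not apply to a normal critical value.

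The proof rests on a change of variables that removes the outliers one at a time, for an arbitrary bulk. It shows that, to leading order, the bulk enters the likelihood of a spike through a single factor $(1-G)^{-1/2}$, where $G$ fluctuates on the scale $n^{-1}$. A local alternative changes this factor by a random amount of order $n^{-3/2}$, and the loss of power is quadratic in that amount.

Throughout, $\|\cdot\|$ is the operator norm and $\preceq$ is the semidefinite order. The standard normal density, distribution function and lower $\alpha$-quantile are $\varphi$, $\Phi$ and $z_\alpha$. A sequence is *negligible* if it is $O(n^{-N})$ for every $N$. Constants $C$ may change from line to line.

Section 2 describes the model and Section 3 states the results. Section 4 gives the improved test for the factor model. Section 5 contains the proofs.

## 2 Gaussian spiked model and preliminaries

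Put $p'=p-m$ and
$$\Sigma_p=\sigma^2\,O\operatorname{diag}(t_1,\dots,t_m,V)\,O^{\mathsf T},$$
where $O$ is an unknown orthogonal matrix and $V$ is a known diagonal $p'\times p'$ matrix. We assume the following.

(i) The number $m$ is fixed and known, and $p/n\to y\in(0,\infty)$.

(ii) The spectral distribution of $V$ converges to a law $H$ with compact support in $(0,\infty)$. The largest distance from an eigenvalue of $V$ to this support tends to zero.

(iii) The vector $t$ lies in a compact box $\mathcal K$ on which $t_1>\dots>t_m>\max\operatorname{supp}H$ and $\psi'(t_m)>0$, where
$$\psi(t)=t+yt\int\frac{u}{t-u}\,dH(u).$$

We distinguish three settings.

- **(A)** $V=I$ and $\sigma$ is unknown. This is the factor model of Li, Han and Yao.
- **(B)** $V$ is general and $\sigma$ is known.
- **(C)** $V$ is general and $\sigma$ is unknown.

Let $\hat\sigma^2=\sigma^2$ in (B), and $\hat\sigma^2=\sum_{j>m}\lambda_j/p'$ otherwise. Define
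$$T_i=\lambda_i/\hat\sigma^2\quad(i\le m),\qquad x_j=\lambda_{m+j}/\hat\sigma^2\quad(j\le p').$$
A *test* is a $[0,1]$-valued function of the maximal invariant $(T,x)$. By the Hunt–Stein theorem (Lehmann and Romano, 2005, Section 8.5), allowing other functions of the data cannot raise the power guaranteed over $O$ and, when it is unknown, over $\sigma$. In (A), the tests depending only on $T$ are exactly the invariant tests based on $\lambda_1,\dots,\lambda_m$ and $\operatorname{Tr}S_n$.

Fix $k\le m$, a level $\alpha\in(0,1)$ and an interior point $t^0$ of $\mathcal K$. With $c=t^0_k$, we test
$$H_0:t_k\ge c\qquad\text{against}\qquad H_1:t_k<c.$$
The other spikes $\eta=(t_i)_{i\ne k}$ are nuisance parameters, and we write $T'=(T_i)_{i\ne k}$. The local alternative $t^h$ agrees with $t^0$ except that
$$\frac1{t^h_k}=\frac1c+\frac{2h}{s\sqrt n},\qquad s^2=2c^2\psi'(c).\tag{2.1}$$
Expectation under $t^h$ is denoted by $\mathbb E_h$.

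Let $\mathcal L_n$ be the class of tests of level $\alpha$ on $\{t\in\mathcal K:t_k\ge c\}$. Let $\mathcal S_n\subset\mathcal L_n$ consist of the *nearly similar* tests, whose rejection probability is at least $\alpha-n^{-9/2}$ whenever $t\in\mathcal K$ and $t_k=c$. Every unbiased test belongs to $\mathcal S_n$. Define
$$\beta_n(h)=\sup_{\phi\in\mathcal L_n}\mathbb E_h\phi,\qquad 
\mathcal R_n(\phi,h)=\sup_{\tilde\phi\in\mathcal S_n}\mathbb E_h\tilde\phi-\mathbb E_h\phi .$$

We use four standard facts. Take $\sigma=1$, and let $nW$ be Wishart with $n-m$ degrees of freedom and covariance $V$. Let $b_+$ be the right edge of its limiting spectrum and $\underline s$ the companion Stieltjes transform, so that $\underline s(\psi(t_i))=-1/t_i$.

**(F1)** Almost surely, $\lambda_i\to\psi(t_i)$ for $i\le m$, while $\lambda_{m+1}$ and $\|W\|$ tend to $b_+$ (Bai and Silverstein, 1998; Bai and Yao, 2012). By Gaussian concentration, deviations of fixed size have exponentially small probability.

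**(F2)** For continuous $a$ and real $z>b_+$, in probability (Ledoit and Péché, 2011),
$$\frac1n\operatorname{Tr}\{a(V)(z-W)^{-1}\}\to\frac yz\int\frac{a(u)\,dH(u)}{1+\underline s(z)u}.$$

**(F3)** For finitely many $f$ analytic near $[0,b_+]$, the statistics $\operatorname{Tr}f(W)$, centred at their finite-$n$ Marčenko–Pastur values, are jointly asymptotically normal (Bai and Silverstein, 2004). With $\gamma_j=\int u^jdH$, the limiting variance of $\operatorname{Tr}W$ is $2y\gamma_2$, and its limiting covariance with $\operatorname{Tr}W^2$ is $4y(\gamma_3+y\gamma_1\gamma_2)$. If $V=I$ and $\ell=c-1$, then $\operatorname{Tr}(\psi(c)-W)^{-1}$ has limiting variance $2y\ell^4/(\ell^2-y)^4$ and limiting covariance $2y/(\ell^2-y)$ with $\operatorname{Tr}W$.

**(F4)** Fix $b>b_+$ and condition on $\|W\|\le b$. If $F$ is $L$-Lipschitz there in Frobenius norm, Gaussian concentration shows that $\sqrt n\{F(W)-\mathbb EF(W)\}/L$ is sub-Gaussian, uniformly in $n$. The same holds with $p'W/\operatorname{Tr}W$ in place of $W$.

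## 3 Main results

Assumptions (i)–(iii) hold throughout, and $n$ is sufficiently large. All estimates are uniform for $h$ in compact subsets of $(0,\infty)$.

**Theorem 3.1.** *In each of the settings (A) and (B), there is a ratio test*
$$\phi_n^{\rm R}=\mathbf 1\{T_k<c_n(T')\}\in\mathcal S_n,$$
*depending neither on $h$ nor on the nuisance part of $t^0$, such that $\mathbb E_h\phi^{\rm R}_n\to\Phi(z_\alpha+h)$ and*
$$0\le\beta_n(h)-\mathbb E_h\phi_n^{\rm R}\le Cn^{-3}.$$

The next theorem gives the lower bounds. With $\ell=c-1$, put
$$w(h)=\tfrac12h\,\varphi(z_\alpha+h),$$
$$K_1=\frac{y^2c^2\ell^2(\ell+y)^4(2\ell^2-y)}{(\ell^2-y)^9},\qquad 
K_2=\frac{2\ell^2(\ell+y)^2}{(\ell^2-y)^3}\,K_1 .$$

**Theorem 3.2.** *Consider setting (A), and let $\phi_n\in\mathcal S_n$.*

*(a) If $\phi_n$ depends only on the $m$ extreme eigenvalues and the trace, then*
$$\liminf_{n\to\infty} n^3\,\mathcal R_n(\phi_n,h)\ge K_1w(h).$$
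*For the ratio test, $n^3\mathcal R_n(\phi^{\rm R}_n,h)\to K_1w(h)$. In particular, the order in Theorem 3.1 is exact in setting (A).*

*(b) Whatever use $\phi_n$ makes of the spectrum, for all $h_1,h_2>0$,*
$$\liminf_{n\to\infty}n^2\left\{\sqrt{\frac{\mathcal R_n(\phi_n,h_1)}{w(h_1)}}+\sqrt{\frac{\mathcal R_n(\phi_n,h_2)}{w(h_2)}}\right\}\ge\sqrt{K_2}\,|h_1-h_2|.$$

*When $m=1$, both parts also hold with $\mathcal L_n$ in place of $\mathcal S_n$ throughout.*

For coloured noise of unknown level, the ratio test can be improved at a much larger order.

**Theorem 3.3.** *Consider setting (C) with $m=1$, and suppose that $H$ is not a point mass. Let $\phi_n$ reject for small $\lambda_1/\operatorname{Tr}S_n$, with rejection probability $\alpha$ at $t_1=c$. Then*
$$C^{-1}n^{-1}\le\beta_n(h)-\mathbb E_h\phi_n\le Cn^{-1}.$$
*With $\mu_r=\sum_{j\ge2}\lambda_j^r/p'$, a gain of order $n^{-1}$ is obtained by dividing $\lambda_1$ by $\mu_1(\mu_1^2/\mu_2)^a$, for any sufficiently small fixed $a>0$.*

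## 4 Application

In setting (A), the statistic of Li, Han and Yao is
$$\frac{\lambda_k}{(p-k)^{-1}\sum_{j>k}\lambda_j}=\frac{(p-k)\,T_k}{p'+\sum_{k<i\le m}T_i}.$$
Thus $\phi_n^{\rm R}$ compares their statistic with a critical value depending on the other outlier ratios. For $m=1$ this critical value is a constant.

One further spectral statistic removes the $n^{-3}$ loss. Let $\tilde q_n=\psi(c)+z_\alpha s/\sqrt n$, with $\psi$ computed from $p/n$ instead of $y$. For $h_0>0$ define
$$T_k^{h_0}=T_k-\Big\{n\Big(1-\frac1c\Big)-\frac{h_0\sqrt n}{s}-\sum_{j=1}^{p'}\frac1{\tilde q_n-x_j}\Big\}^{-1}.\tag{4.1}$$

**Theorem 4.1.** *In setting (A), there is a test $\phi_n=\mathbf 1\{T_k^{h_0}<\tilde c_n(T')\}\in\mathcal S_n$ such that*
$$n^4\,\mathcal R_n(\phi_n,h)\to K_2\,w(h)\,(h-h_0)^2 .$$
*Hence Theorem 3.2(b) is attained whenever $h_0$ lies between $h_1$ and $h_2$.*

For illustration, take $\alpha=0.05$ and $c=3.5$, as in the simulations of Li, Han and Yao. Maximized over $h$, the leading term $K_1w(h)n^{-3}$ is about $2\times10^{-9}$ for $(p,n)=(200,200)$ and about $10^{-6}$ for $(p,n)=(200,100)$.

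The constant $K_1$ grows like $(c-1-\sqrt y)^{-9}$ near the phase transition. The leading term therefore reaches order one at distance $n^{-1/3}$ from the transition. Our theorems keep $c$ fixed and do not cover that window.

## 5 Proofs

We take $\sigma=1$ and $O=I$. There are three preparatory steps:

- **Step 1:** deriving the joint law of the outliers and the bulk;
- **Step 2:** calibrating the critical values;
- **Step 3:** comparing an arbitrary test with a nearly most powerful one.

A function depending on $n$ is called *smooth* if its derivatives are bounded, uniformly in $n$, up to the orders used below. Starting with $200$ derivatives suffices, and $|\cdot|_*$ denotes the $C^{200}$ norm in $(t,T)$.

### 5.1 Step 1: Joint law of the outliers and the bulk

The following change of variables is a symmetric version of the Cholesky LR step with exact shift from numerical linear algebra. It replaces the contour integrals available for a white bulk (Mo, 2012; Onatski et al., 2013).

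**Lemma 5.1.** *Let $nS$ be a $p\times p$ Wishart matrix with $\nu\ge2$ degrees of freedom and covariance $\operatorname{diag}(t,\Sigma')$, where $0\prec\Sigma'\prec tI$. Let $\lambda$ be the largest eigenvalue of $S$. Split off the first coordinate and put*
$$P=\lambda I-S_{22},\qquad\omega=P^{-1/2}S_{21},\qquad W=S_{22}-\omega\omega^{\mathsf T}.$$
*Then the eigenvalues of $W$ are the remaining eigenvalues of $S$. Moreover, $(\lambda,\omega,W)$ has density proportional to*
$$\lambda^{(\nu-p-1)/2}e^{-n\lambda/(2t)}\det(\lambda-W)^{1/2}\{1-\omega^{\mathsf T}(\lambda-W)^{-1}\omega\}^{-1/2}\,\mathbf 1\{W+\omega\omega^{\mathsf T}\prec\lambda I\}$$
*with respect to the product of three measures: Lebesgue measure on $(0,\infty)$; the law $\mathcal N(0,n^{-1}(\Sigma'^{-1}-t^{-1}I)^{-1})$; and the law under which $nW$ is Wishart with $\nu-1$ degrees of freedom and covariance $\Sigma'$.*

*Proof.* Almost surely $\lambda>0$ and $P\succ0$. On the open set of symmetric matrices with these properties, the Schur complement gives $S_{11}=\lambda-|\omega|^2$. Hence
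$$\lambda I-S=FF^{\mathsf T},\qquad\lambda I-W=F^{\mathsf T}F,\qquad F=\begin{pmatrix}-\omega^{\mathsf T}\\P^{1/2}\end{pmatrix}.\tag{5.1}$$
This proves the claim about eigenvalues. It also shows that the map is a diffeomorphism onto $\{\lambda>0,\ W+\omega\omega^{\mathsf T}\prec\lambda I\}$.

Change successively $S_{11}$ to $\lambda$, $S_{21}$ to $\omega$, and $S_{22}$ to $W$. The Jacobian is
$$(1+\omega^{\mathsf T}P^{-1}\omega)\det P^{1/2}=\frac{\det(\lambda-W)}{\det P^{1/2}}
=\frac{\det(\lambda-W)^{1/2}}{\{1-\omega^{\mathsf T}(\lambda-W)^{-1}\omega\}^{1/2}}.$$
Also $\det S=\lambda\det W$, and
$$\operatorname{Tr}\{\operatorname{diag}(t,\Sigma')^{-1}S\}=\lambda/t+\omega^{\mathsf T}(\Sigma'^{-1}-t^{-1}I)\omega+\operatorname{Tr}(\Sigma'^{-1}W).$$
Substitution in the Wishart density proves the lemma for $\nu\ge p$.

For $\nu<p$, use the Riesz distribution $(\det S)^{(\nu-p-1)/2}\mathbf 1_{S\succ0}/\Gamma_p(\nu/2)$. It extends to an entire function of $\nu$, with Laplace transform proportional to $\det(\cdot)^{-\nu/2}$ (Faraut and Korányi, 1994, Section VII.2). Its exponential tilts at integer $\nu$ are therefore the Wishart laws. We have $\Gamma_p(\nu/2)=\pi^{(p-1)/2}\Gamma(\nu/2)\Gamma_{p-1}((\nu-1)/2)$, so the change of variables is an identity between Riesz distributions in dimensions $p$ and $p-1$. Tested against compactly supported $C^\infty$ functions, it continues analytically to all $\nu$. ∎

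Apply the lemma $m$ times, producing $W_0=S_n,W_1,\dots,W_m=W$. Under the reference measure, $\omega_i=(nB_i)^{-1/2}Y_i$, where the $Y_i$ are independent standard Gaussian vectors and
$$B_i=\operatorname{diag}(t_{i+1},\dots,t_m,V)^{-1}-t_i^{-1}I.$$
The matrix $W_{i-1}$ is recovered from $(\lambda_i,\omega_i,W_i)$ by (5.1). Relative to Lebesgue measure and the Wishart law of Section 2, the density of $(\lambda_1,\dots,\lambda_m,W)$ at $(T,W)$ is thus proportional to
$$\prod_{i}T_i^{(n-p-1)/2}e^{-nT_i/(2t_i)}\det(T_i-W)^{1/2}\prod_{i<j}(T_i-T_j)^{1/2}\;A(t,T,W).\tag{5.2}$$
Here, with $Q_i=\omega_i^{\mathsf T}(T_i-W_i)^{-1}\omega_i$ and $P_i=T_i-W_i-\omega_i\omega_i^{\mathsf T}$,
$$A(t,T,W)=\mathbb E_Y\Big[\prod_i(1-Q_i)^{-1/2};\ \text{all }P_i\succ0\Big].$$

Enlarge $\mathcal K$ slightly to a box $\mathcal K'$ satisfying (iii). Choose $b>b_+$ and $\delta>0$ so that $T_1>\dots>T_m>b$ on
$$\mathcal U=\{(t,T):t\in\mathcal K',\ |T-\psi(t)|\le\delta\},$$
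where $\psi$ acts coordinatewise. Define
$$G_i=\frac1n\operatorname{Tr}\{(V^{-1}-t_i^{-1}I)^{-1}(T_i-W)^{-1}\}.$$

**Lemma 5.2.** *Let $\delta_0>0$, and let $\rho\in C_c^\infty$ equal $(1-u)^{-1/2}$ on $[0,1-\delta_0]$. For $(t,T)\in\mathcal U$ and $0\preceq W\preceq bI$, we have $A\le n^C$. If also $\max_iG_i\le1-2\delta_0$, then $A$ differs negligibly from*
$$\tilde A=\prod_i\rho(G_i)+n^{-1}R(t,T,W).\tag{5.3}$$
*On the whole domain, $R$ and its derivatives of each fixed order are bounded uniformly in $n$, with the operator norm on $W$. If $V=I$, then $R$ depends on $W$ only through its spectrum.*

*Proof.* Write $Q_i=Y_i^{\mathsf T}C_iY_i/n$, where $C_i=B_i^{-1/2}(T_i-W_i)^{-1}B_i^{-1/2}$ depends only on the later vectors $Y_{i+1},\dots,Y_m$. Given these and the direction of $Y_i$, the variable $\log Q_i$ has density at most $C\sqrt n$. The conditional mean of $(1-Q_i)^{-3/4}\mathbf 1\{Q_i<1\}$ is therefore at most $C\sqrt n$. So the integrand defining $A$ has $L^{3/2}$ norm at most $n^C$.

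Suppose that $Q_j\le1-\delta_0$ for all $j>i$. Then $W_i$ has spectrum $\{T_{i+1},\dots,T_m\}\cup\operatorname{Spec}W$, so $C_i$ is bounded. The matrix $W_i-(0\oplus W)$ has bounded rank, whence $\operatorname{Tr}C_i=nG_i+O(1)$. If $G_i\le1-2\delta_0$, concentration of Gaussian quadratic forms gives $Q_i\le1-\delta_0$ except with exponentially small probability. In that case $P_i\succeq\delta_0(T_i-W_i)$.

By downward induction and Hölder's inequality, we may therefore make the following replacements at negligible cost. Replace $(1-u)^{-1/2}$ by $\rho$. Replace the square root of $P_i$ and the inverse of $T_i-W_i$ by $C_c^\infty$ functions agreeing with them on a large compact subinterval of $(0,\infty)$. Remove the indicator. Call the resulting expectation $\tilde A$.

Call a function of $(t,T,W,Y)$ *regular* if it and its $(t,T,W)$-derivatives of each order are bounded by polynomials in $\max_i|Y_i|/\sqrt n$, uniformly in $n$. For $f\in C_c^\infty$, the formula $f(B)=\int\hat f(u)e^{\mathrm iuB}du$ and Duhamel's formula bound all operator norm derivatives of $B\mapsto f(B)$, independently of the dimension. Thus $W_i$ and $C_i$ are regular.

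The difference $W_i-(0\oplus W)$ is a sum of boundedly many outer products of regular vectors, so it is regular in trace norm. Apply the same formulas to $f(B+E)-f(B)=\int_0^1Df(B+uE)[E]\,du$, measuring $E$ in trace norm. This shows that $\operatorname{Tr}C_i-nG_i$ is regular.

Let $\Delta_i=Q_i-\operatorname{Tr}C_i/n$. Taylor's formula gives
$$\mathbb E_{Y_i}\rho(Q_i)-\rho(\operatorname{Tr}C_i/n)=\int_0^1(1-u)\,\mathbb E_{Y_i}\big[\rho''(\operatorname{Tr}C_i/n+u\Delta_i)\,\Delta_i^2\big]\,du .$$
The variable $\Delta_i$ and all its derivatives are centred quadratic forms in $Y_i$, of order $n^{-1/2}$ in every $L^q$. Each derivative of the integrand retains at least two such factors. Hence $n\{\mathbb E_{Y_i}\rho(Q_i)-\rho(G_i)\}$ is regular. Integrating $Y_1,\dots,Y_m$ in this order proves (5.3). For $V=I$, the construction commutes with rotations of the last $p'$ coordinates. ∎

Let $\mathbb Q$ be the reference law of $W$ in (B), or of $p'W/\operatorname{Tr}W$ in (A), conditioned to have norm at most $b$. We also write $\mathbb Q$ for the law of its spectrum $x$. For scalar $T>b$, put
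$$\Lambda_n(T)=\frac1n\mathbb E_{\mathbb Q}\sum_j\log(T-x_j),\qquad\zeta(T)=\sum_j\log(T-x_j)-n\Lambda_n(T),$$
$$L_n(T)=\tfrac12(1-p/n)\log T+\tfrac12\Lambda_n(T).$$
Then $L_n'\to-\underline s/2$ with all derivatives. So $T/(2t)-L_n(T)$ has a nondegenerate minimum at a point $\psi_n(t)\to\psi(t)$. Its second derivative there is $s_n(t)^{-2}$, where $s_n(t)^2\to2t^2\psi'(t)$. We use the local coordinates
$$z_i=\sqrt n\,\{T_i-\psi_n(t_i)\}/s_n(t_i).$$

**Proposition 5.1.** *In settings (A) and (B), there is a variable $M=M(x)\ge1$, uniformly sub-Gaussian under $\mathbb Q$, with the following property. Let $\mathcal G_t=\{|z|\le\log n,\ M\le\log n\}$. Uniformly in $t\in\mathcal K'$, the law of $(T,x)$ is at negligible total variation distance from $\mathbf 1_{\mathcal G_t}f_t\,dT\,d\mathbb Q$, where*
$$\begin{aligned}\log f_t={}&\kappa_n(t)-n\sum_i\Big\{\frac{T_i}{2t_i}-L_n(T_i)\Big\}+J(t,T)+\frac12\sum_i\zeta(T_i)\\&+\frac1n\sum_i\xi(t_i,T_i)+n^{-3/2}e_n(t,T).\end{aligned}\tag{5.4}$$
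*Here $\kappa_n$ and $J$ are nonrandom, $J$ is smooth, and*
$$|\zeta|_*+|\xi|_*\le M,\qquad|e_n|_*\le\varepsilon_nM^2,\qquad n^{-1/2}\le\varepsilon_n\le C.$$
*In setting (A), $\varepsilon_n\to0$ and*
$$\xi(t,T)=\frac{\zeta'(T)}{2\{1-1/t-\Lambda_n'(T)\}}.\tag{5.5}$$

*Proof.* By (F1), we may restrict to $(t,T)\in\mathcal U$ and $\|W\|\le b$.

*Removing the scale in (A).* Substitute $(rT,rW)$ in (5.2), with $\operatorname{Tr}W=p'$. Under the reference law, $np'r$ is $\chi^2_{p'(n-m)}$ and is independent of the normalized matrix. Put $\tau=\sum_iT_i/t_i$. Integration over $r$ replaces $e^{-n\tau/2}A$ by a constant multiple of
$$(1+\tau/p')^{-\nu/2}\;\mathbb E\,A(t,rT,rW),\qquad r=\frac{\chi^2_\nu}{n(p'+\tau)},$$
where $\nu=np'+m(n-p+1)+m(m-1)/2$.

The first factor is $e^{-n\tau/2}$ times the exponential of a smooth function. The variable $n(r-1)$ and its $(t,T)$-derivatives have bounded moments. We may restrict to $r=1+o(1)$ at negligible cost, and $G_i$ is replaced by $G_i/r$. Lemma 5.2, applied on a slightly larger domain, therefore holds also for the averaged amplitude, with a new $R$.

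*Expanding the amplitude.* Let bars denote $\mathbb Q$-means. By (F2), at $T_i=\psi(t_i)$,
$$1-\bar G_i\to1-\frac y{\psi(t_i)}\int\frac{t_i^2u\,dH(u)}{(t_i-u)^2}=\frac{t_i\psi'(t_i)}{\psi(t_i)}>0.\tag{5.6}$$
For small $\delta$ and $\delta_0$, it follows that $\bar G_i\le1-3\delta_0$ on $\mathcal U$.

By (F4), the variables $\zeta$, $n(G_i-\bar G_i)$ and $\sqrt n(R-\bar R)$ are sub-Gaussian, as are their $(t,T)$-derivatives. By Sobolev's inequality, their norms $|\cdot|_*$ are bounded by a sub-Gaussian variable $M_W\ge1$. Taylor expansion gives
$$\tilde A=\Big\{\prod_i\rho(\bar G_i)+\frac{\bar R}n\Big\}\Big\{1+\frac1n\sum_i\frac{n(G_i-\bar G_i)}{2(1-\bar G_i)}+n^{-3/2}e_n\Big\},\tag{5.7}$$
where $|e_n|_*\le C\sqrt n\,|R-\bar R|_*+Cn^{-1/2}M_W^2$.

In the coordinates $z$, the densities formed with $A$ and with $\tilde A$ share a constant factor. Apart from this factor, they have three properties:

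- both are at most $n^C\exp(-|z|^2/C+CM_W)$;
- both are bounded below where $|z|+M_W$ is bounded;
- their ratio is negligibly close to one where $M_W\le\log n$.

The second property bounds the constant factor from above. The other two then show that the measures are negligibly close and that their mass where $|z|$ or $M_W$ exceeds $\log n$ is negligible.

Now take conditional expectations of (5.7) given $x$, and let $M$ be a multiple of $\mathbb E(M_W^2\mid x)^{1/2}$. This is sub-Gaussian by Jensen's inequality. Restricting to $\mathcal G_t$ and taking logarithms gives (5.4), and (5.5) is read off from (5.7).

*The remainder in (A).* Here $R$, like each of its $(t,T)$-derivatives, is a symmetric function of $x$ satisfying
$$\|\nabla R\|_1\le C,\qquad\|\nabla R(x)-\nabla R(\tilde x)\|_1\le C\|x-\tilde x\|_\infty.$$
Fix $\epsilon>0$. The Marčenko–Pastur law holds, and the extreme nonzero eigenvalues converge to its edges. So, with probability tending to one, $x$ is within sup-distance $\epsilon$ of a nonrandom vector $\tilde x$ each of whose values is repeated at least $\epsilon^{-2}$ times.

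By symmetry, $\|\nabla R(\tilde x)\|_\infty\le C\epsilon^2$. Hence $\|\nabla R\|_2\le C\epsilon$ on this convex neighbourhood. The Hoffman–Wielandt inequality and Gaussian concentration now give $\sqrt n(R-\bar R)\to0$ in probability, and likewise for its derivatives.

Thus $E_n=\sqrt n\,|R-\bar R|_*$ tends to zero in probability and is uniformly sub-Gaussian. Consequently $\mathbb E\exp(E_n/\varepsilon_n)\le2$ for some $\varepsilon_n\to0$ with $\varepsilon_n\ge n^{-1/2}$. Adding a multiple of $(E_n/\varepsilon_n)^{1/2}$ to $M$ finishes the proof. ∎

### 5.2 Step 2: Calibration

We replace $s$ in (2.1) by $s_n=s_n(c)$. This multiplies $h$ by $1+o(1)$, which is harmless because the estimates are locally uniform.

Write $\mathcal G=\mathcal G_{t^0}$. By the tail bounds above, $\mathcal G$ may replace $\mathcal G_t$ whenever $|t-t^0|\le Cn^{-1/2}$. The symbol $O_*(a)$ denotes a quantity bounded on the relevant set $\mathcal G_t$ by $Ca(M+|z|)^C$.

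For $t=(c,\eta)$, let $\mathbb Q_\eta$ be the probability measure proportional to
$$\mathbf 1\{M\le\log n\}\exp\Big\{\tfrac12\sum_i\zeta(\psi_n(t_i))\Big\}\,d\mathbb Q.$$
At $t=t^0$, its mean and variance are written $\mathbb E_*$ and $\operatorname{Var}_*$. Taylor expansion of (5.4) shows that the density of $(z,x)$ relative to $dz\,d\mathbb Q_\eta$ is
$$\prod_i\varphi(z_i)\Big\{1+\sum_{j=1}^9n^{-j/2}\pi_j(z)+O_*(n^{-5})\Big\}.\tag{5.8}$$
The $\pi_j$ are polynomials whose coefficients, together with their $\eta$-derivatives, are $O(M^C)$. The normalizing constant has been expanded too, using that the total mass is negligibly close to one.

The next lemma uses successive correction of a critical value, as in Chernoff (1949).

**Lemma 5.3.** *Let $D=D(x)=O_*(n^{-1/2})$. There is a smooth function $u_D$ such that*
$$\phi_D=\mathbf 1\{z_k<z_\alpha+n^{-1/2}u_D(T')+D\}$$
*has level $\alpha$, with rejection probability $\alpha+O(n^{-5})$ uniformly on $\{t\in\mathcal K:t_k=c\}$. Suppose also that $D-\tilde D=O_*(\delta_n)$, where $n^{-2}\le\delta_n\le n^{-1/2}$. Then on $\mathcal G$ the thresholds of $\phi_D$ and $\phi_{\tilde D}$ differ by*
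$$(D-\tilde D)-\mathbb E_*(D-\tilde D)+O_*(n^{-1/2}\delta_n).\tag{5.9}$$

*Proof.* For smooth $u$, write $v(\eta)=u(\psi_n(\eta))$. Expand $u(T')$ at $\psi_n(\eta)$, and integrate (5.8) over the rejection region. The rejection probability is
$$\alpha+n^{-1/2}\varphi(z_\alpha)\big\{v+\sqrt n\,\mathbb E_{\mathbb Q_\eta}D+b_n+n^{-1/2}\Pi_D[v]\big\}+O(n^{-5}).$$
Here $b_n(\eta)$ is smooth and free of $D$. The term $\Pi_D[v]$ is a polynomial in $v$ and its derivatives of order at most $9$. Its coefficients are $\mathbb Q_\eta$-means of polynomials in $\sqrt nD$, and they are smooth in $\eta$.

Start from $v_0=0$ and set
$$v_{j+1}=-\sqrt n\,\mathbb E_{\mathbb Q_\eta}D-b_n-n^{-1/2}\Pi_D[v_j].$$
By induction, $v_{j+1}-v_j=O(n^{-j/2})$ together with derivatives, each step using up nine derivatives. For $v=v_9$, the expression in braces equals $v_9-v_{10}=O(n^{-9/2})$. Lowering $v_9$ by $Cn^{-9/2}$ makes the rejection probability at most $\alpha-n^{-5}$ on the boundary.

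Replacing $D$ by $\tilde D$ changes every coefficient and every $v_j$ by $O(\sqrt n\delta_n)$, with derivatives. So the two final functions differ by $-\sqrt n\,\mathbb E_{\mathbb Q_\eta}(D-\tilde D)+O(\delta_n)$. On $\mathcal G$, the point $\psi_n^{-1}(T')$ is within $O_*(n^{-1/2})$ of the true nuisance value. This proves (5.9).

It remains to check $t_k>c$, that is, $h<0$. At any nuisance value and for bounded $h$, (5.4) shows that the log likelihood ratio is a constant minus $h\{z_k+O_*(n^{-1/2})\}$. Up to a negligible term, the rejection probability therefore changes by $\{\Phi(z_\alpha+h)-\alpha\}(1+o(1))$, which is negative. If $h\to-\infty$, the rejection probability tends to zero by Proposition 5.1. ∎

### 5.3 Step 3: Comparison of tests

Put $q_n=\psi_n(c)+s_nz_\alpha/\sqrt n$ and
$$D_h=\frac{\xi(t_k^h,q_n)-\xi(c,q_n)}{hn}=O_*(n^{-3/2}).$$
Let $\phi^h=\phi_{D_h}$. Let $U$ be $z_k$ minus the threshold of this test, so that $\phi^h=\mathbf 1\{U<0\}$. Write $f_h=f_{t^h}$ and $z'=(z_i)_{i\ne k}$. All integrals below are over $\mathcal G$. Define
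$$\mathcal I_h(\phi)=e^{-hz_\alpha-h^2/2}\int|\phi-\phi^h|\,|e^{-hU}-1|\,f_0.$$

Expressing a loss of power as a variance, as in part (c) below, is a classical device (Bickel et al., 1981).

**Proposition 5.2.** *Let $r_n$ stand for $o(n^{-4})$ in setting (A) and for $o(n^{-3})$ in setting (B).*

*(a) Uniformly over $\phi\in\mathcal S_n$,*
$$\mathbb E_h(\phi^h-\phi)=(1+o(1))\,\mathcal I_h(\phi)+r_n.$$
*If $m=1$, this holds with "$\ge$" uniformly over $\mathcal L_n$.*

*(b) $\beta_n(h)\le\mathbb E_h\phi^h+Cn^{-3}$.*

*(c) If $D-D_h=O_*(\delta_n)$ with $n^{-2}\le\delta_n\le n^{-1/2}$, then*
$$\mathcal I_h(\phi_D)=w(h)\operatorname{Var}_*(D-D_h)+o(\delta_n^2).$$

*Proof.* By (5.4), for some smooth nonrandom function $a$,
$$\log\frac{f_h}{f_0}=\text{const}-hz_k+\frac{a(T)}{\sqrt n}+\frac{\xi(t^h_k,T_k)-\xi(c,T_k)}n+O_*(\varepsilon_nn^{-2}).$$
We have $T_k=q_n+s_nu_{D_h}(T')/n+s_n(U+D_h)/\sqrt n$. Substituting gives, for some smooth nonrandom $a_1$,
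$$\log\frac{f_h}{f_0}=\text{const}-hU+\frac{a_1(T')}{\sqrt n}+O_*(n^{-1}|U|+\varepsilon_nn^{-2}).$$
Expanding $a_1$ at $z'=0$, we obtain
$$\frac{f_h}{f_0}=k_n\,e^{-hU}\big\{1+n^{-1}\pi(z')+O_*(n^{-1}|U|+\varepsilon_nn^{-2})\big\}.\tag{5.10}$$
Here $\pi$ is a nonrandom polynomial of degree at most $3$ with bounded coefficients. It equals a linear form up to $O_*(n^{-1/2})$. Integrating (5.10) shows that $k_n\to e^{-hz_\alpha-h^2/2}$.

We shall use the following estimate. If $E=O_*(a_n)$ and $a_n/\theta\le n^{-1/4}$, then every test $\phi$ satisfies
$$\int|\phi-\phi^h|\,|E|\,f_0\le C\theta\,\mathcal I_h(\phi)+Ca_n^2/\theta.\tag{5.11}$$
The set where $|E|\le\theta|e^{-hU}-1|$ contributes the first term. Its complement lies in a strip $|U|=O_*(a_n/\theta)$. Integrating first in $z_k$ and using (5.8) gives the second term.

*Part (a).* We construct Lagrange multipliers that cancel $\pi$. For $|\vartheta|\le1$, let $t[\vartheta]$ be the null point obtained from $t^0$ by adding $2\vartheta_i/\{s_n(t_i^0)\sqrt n\}$ to $1/t_i^0$ for each $i\ne k$. By (5.4), the ratio $f_{t[\vartheta]}/f_0$ is a constant multiple of
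$$F_\vartheta=\exp\{-\vartheta\cdot z'+J(t[\vartheta],T)-J(t^0,T)+O_*(n^{-3/2})\},$$
and the error bound holds also for $\vartheta$-derivatives. Normalization shows that the multiple is bounded above and below.

For $\phi\in\mathcal S_n$, the function $\vartheta\mapsto\int(\phi^h-\phi)F_\vartheta f_0$ is therefore $O(n^{-9/2})$. It has bounded derivatives up to order $200$. Put $H_\gamma=\partial^\gamma_\vartheta F_\vartheta|_{\vartheta=0}$. The Landau–Kolmogorov interpolation inequality gives
$$\int(\phi^h-\phi)H_\gamma f_0=O(n^{-4}),\qquad|\gamma|\le3.\tag{5.12}$$

Each $\vartheta$-derivative of $J(t[\vartheta],T)$ is $n^{-1/2}$ times a smooth function of $T$. Expanding these functions at $T_k=q_n$, $z'=0$ gives
$$H_\gamma=(-z')^\gamma+n^{-1/2}p_\gamma(z')+O_*(n^{-3/2}+n^{-1}|U|),$$
where $p_\gamma$ has bounded nonrandom coefficients and degree at most $|\gamma|$. The map $(-z')^\gamma\mapsto(-z')^\gamma+n^{-1/2}p_\gamma$ is close to the identity on polynomials of degree at most $3$. So there are bounded constants $c_\gamma$ such that
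$$\pi=\sum_\gamma c_\gamma H_\gamma+O_*(n^{-3/2}+n^{-1}|U|).$$

On $\mathcal G$ we have $|U|\le C(\log n)|e^{-hU}-1|$. Hence (5.10) yields, uniformly on $\mathcal G$,
$$\frac{f_h}{k_nf_0}-1-\frac1n\sum_\gamma c_\gamma H_\gamma=(e^{-hU}-1)(1+o(1))+O_*(\varepsilon_nn^{-2}).$$
Multiply by $(\phi^h-\phi)f_0$ and integrate. The two subtracted terms contribute $O(n^{-9/2})$, by near similarity and (5.12). The product $(\phi^h-\phi)(e^{-hU}-1)$ is nonnegative, so it produces $\mathcal I_h(\phi)$. Bound the remainder by (5.11), with $\theta=\varepsilon_n$ in (A) and $\theta=n^{-1/2}$ in (B). This proves the identity.

If $m=1$, then $\pi=0$. For the inequality we then need only $\mathbb E_0(\phi^h-\phi)\ge-Cn^{-5}$, which holds throughout $\mathcal L_n$.

*Part (b).* Choose $\vartheta=O(n^{-1})$ so that $-\vartheta\cdot z'$ is the linear part of $n^{-1}\pi$. Then
$$\frac{f_h}{k_nf_0}-F_\vartheta=(e^{-hU}-1)(1+o(1))+O_*(n^{-3/2}).$$
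For $\phi\in\mathcal L_n$, the level constraint at $t[\vartheta]$ gives $\int(\phi^h-\phi)F_\vartheta f_0\ge-Cn^{-5}$. Applying (5.11) with a small fixed $\theta$ gives $\mathbb E_h(\phi^h-\phi)\ge-Cn^{-3}$.

*Part (c).* Given $(z',x)$, the two tests differ on an interval with one endpoint at $U=0$. Its signed length $\Theta$ is given by (5.9). On this interval, $|e^{-hU}-1|=h|U|(1+o(1))$, and the density (5.8) is $\varphi(z_\alpha)\prod_{i\ne k}\varphi(z_i)(1+o(1))$. The integral of $|U|$ over the interval is $\Theta^2/2$. Since $e^{-hz_\alpha-h^2/2}\varphi(z_\alpha)=\varphi(z_\alpha+h)$, the claim follows. ∎

Since $\phi^h\in\mathcal S_n$ and $\mathcal I_h\ge0$, part (a) gives
$$\mathcal R_n(\phi,h)=(1+o(1))\,\mathcal I_h(\phi)+r_n,\qquad\phi\in\mathcal S_n.\tag{5.13}$$

### 5.4 Proof of Theorem 3.1

Take $\phi_n^{\rm R}=\phi_D$ with $D=0$. Its construction involves neither $h$ nor the true nuisance value. Its limiting power follows from (5.8) and (5.10). Parts (a) and (c) of Proposition 5.2, with $\delta_n=n^{-3/2}$, give $\mathbb E_h(\phi^h-\phi_n^{\rm R})=O(n^{-3})$. Part (b) completes the proof. ∎

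### 5.5 Proofs of Theorems 3.2 and 4.1

*The constants.* Put
$$d_h=1-1/t_k^h-\Lambda_n'(q_n)=d_0-\frac{2h}{s_n\sqrt n}.$$
By (5.5) and (5.6),
$$D_h=\frac{\zeta'(q_n)}{n^{3/2}s_nd_0d_h},\qquad d_0\to d=\frac{\ell^2-y}{c(\ell+y)},\qquad s^2=\frac{2c^2(\ell^2-y)}{\ell^2}.$$

By (F3) and the delta method, $\zeta'(q_n)$ and the variables $\zeta(\psi_n(t_i^0))$ are jointly asymptotically normal under $\mathbb Q$. Normalizing $W$ subtracts, in the limit, a multiple of the centred trace. The result is independent of the trace. So the limiting variance of $\zeta'(q_n)$ is the residual variance after regression on the trace:
$$v_0=\frac{2y\ell^4}{(\ell^2-y)^4}-\frac{2y}{(\ell^2-y)^2}=\frac{2y^2(2\ell^2-y)}{(\ell^2-y)^4}.$$

All these variables have bounded exponential moments, and an exponential tilt of a Gaussian vector preserves its covariance. Hence $\operatorname{Var}_*\zeta'(q_n)\to v_0$. It follows that
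$$n^3\operatorname{Var}_*D_h\to\frac{v_0}{s^2d^4}=K_1,\tag{5.14}$$
$$n^4\operatorname{Var}_*(D_{h_1}-D_{h_2})\to\frac{4v_0(h_1-h_2)^2}{s^4d^6}=K_2(h_1-h_2)^2.\tag{5.15}$$

*Theorem 3.2(a).* The limit for $\phi_n^{\rm R}$ follows from (5.13), Proposition 5.2(c) and (5.14).

Now let $\phi$ depend only on $T$. Fix $z'$, and let $\tau=\tau(x)$ be the threshold of $\phi^h$. Restrict the integral defining $\mathcal I_h(\phi)$ to the interval $|z_k-z_\alpha|\le n^{-1/4}$, which contains $\tau$. Its part at $z'$ is then
$$2w(h)(1+o(1))\;\mathbb E_*\int\big(\phi-\mathbf 1\{z_k<\tau\}\big)(z_k-\tau)\,dz_k .$$
Because $\phi$ does not depend on $x$, the expectation equals $\int\phi\,(z_k-\mathbb E_*\tau)\,dz_k$ plus a term free of $\phi$. It is minimized by $\phi=\mathbf 1\{z_k<\mathbb E_*\tau\}$, with minimum $\frac12\operatorname{Var}_*\tau=\frac12\operatorname{Var}_*D_h$. Integrating over $z'$ and using (5.13) and (5.14) proves the bound.

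*Theorem 3.2(b).* Given $(z',x)$, consider the interval between the thresholds of $\phi^{h_1}$ and $\phi^{h_2}$. Let $|\Theta|$ be its length, and let $A_i$ be the integral of $|\phi-\phi^{h_i}|$ over it. One of the two tests equals $1$ there and the other equals $0$. Therefore $A_1+A_2=|\Theta|$.

A $[0,1]$-valued function with integral $A_i$ has first moment at least $A_i^2/2$ about either endpoint of the interval. Hence
$$\mathcal I_{h_i}(\phi)\ge w(h_i)(1-o(1))\,\|A_i\|_2^2,$$
where the norm is taken over $(z',x)$ under the standard Gaussian law and the law defining $\mathbb E_*$. Minkowski's inequality, (5.9) and (5.15) give
$$\|A_1\|_2+\|A_2\|_2\ge\|\Theta\|_2=\{\sqrt{K_2}\,|h_1-h_2|+o(1)\}\,n^{-2}.$$
Now apply (5.13).

For $m=1$, the last assertion of Proposition 5.2(a) shows that $\beta_n(h)=\mathbb E_h\phi^h+o(n^{-4})$. It also extends both lower bounds to $\mathcal L_n$. ∎

*Theorem 4.1.* By (F3) and (F4), $L_n'$ differs by $O(n^{-1})$ from its Marčenko–Pastur value at ratio $p/n$. So $\tilde q_n=q_n+o(n^{-1/2})$. The expression in braces in (4.1) is thus $n\tilde d-\zeta'(\tilde q_n)$, where $\tilde d$ is nonrandom and $\tilde d^2=d_0d_{h_0}+o(n^{-1/2})$. Its reciprocal is
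$$\frac1{n\tilde d}+\frac{\zeta'(\tilde q_n)}{n^2\tilde d^2}+O_*(n^{-3}).$$
Absorb the first term in the critical value. The calibrated test is then $\phi_D$ with $|D-D_{h_0}|\le o(n^{-2})M^C$. The result follows from (5.13), Proposition 5.2(c) and (5.15). ∎

### 5.6 Proof of Theorem 3.3

A scale invariant test has the same power for every $\sigma$, so it may be treated as a test in setting (B). Let $\phi^h$ refer to that setting. Using (F4), enlarge $M$ so that it dominates $n|\mu_r-\mathbb E_{\mathbb Q}\mu_r|$ for $r=1,2$.

Write $\mu_1(\mu_1^2/\mu_2)^a=m_{n,a}(1+Z_a/n)$, where $m_{n,a}$ is the value of the left side at the $\mathbb Q$-means. Then $Z_a=O_*(1)$. By (F3), $Z_a$ converges in law to $Z-aZ'$, where $(Z,Z')$ is the Gaussian limit of the centred pair $(n\log\mu_1,\ n\log(\mu_2/\mu_1^2))$.

Since $\mu_1\to\gamma_1$ and $\mu_2\to\gamma_2+y\gamma_1^2$, the covariances in (F3) give
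$$\operatorname{Cov}(Z,Z')=\frac{4(\gamma_1\gamma_3-\gamma_2^2)}{y\gamma_1^2(\gamma_2+y\gamma_1^2)}.$$
This is positive by the Cauchy–Schwarz inequality, because $H$ is not a point mass. So $\operatorname{Var}(Z-aZ')<\operatorname{Var}Z$ for small $a>0$.

Let $\phi_{(a)}$ reject when $\lambda_1<\hat q_n(1+Z_a/n)$. Choose the constant $\hat q_n$ to give size $\alpha$ at $t_1=c$ if $a=0$, and size $\alpha-n^{-5}$ if $a>0$. These tests are scale invariant, $\phi_{(0)}=\phi_n$, and $\hat q_n\to\psi(c)$. For $a>0$, the last paragraph of the proof of Lemma 5.3 shows that $\phi_{(a)}$ has level $\alpha$.

Take $D=\hat q_nZ_a/(s_n\sqrt n)$. The rejection regions of $\phi_{(a)}$ and $\phi_D$ are nested, and their sizes differ by $O(n^{-5})$. The ratio $f_h/f_0$ has bounded second moment on $\mathcal G$, so their powers differ by $O(n^{-5/2})$. Proposition 5.2 and the tilting argument of Section 5.5 now give
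$$n\,\mathbb E_h(\phi^h-\phi_{(a)})\to\frac{w(h)\,\psi(c)^2}{s^2}\operatorname{Var}(Z-aZ').$$
Comparing a small $a>0$ with $a=0$ proves the lower bound and the stated gain. The envelope in setting (C) is at most that in setting (B), so Proposition 5.2(b) proves the upper bound. ∎
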